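# Smallest Cause-Preserving Abstractions of Multi-Agent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a constructive abstraction of a causal model can be if it must still identify the groups of agents that caused an outcome. We consider finite, deterministic, recursive low-level models, the modified Halpern-Pearl definition, and abstractions that retain each agent variable and the outcome. Size is the number of other high-level variables. Our first main result concerns a single context. For $n\ge 2$ agents and $m=\binom{n}{\lfloor n/2\rfloor}$, size $2^m-1$ always suffices if the high-level model may have uniquely solvable feedback. If it must be recursive, size $d(2^m-2)+1$ suffices for environments of depth $d\ge1$. Both bounds are attained. Never missing a culprit requires only $m=n$, whereas never accusing an innocent agent can require doubly exponential size. Our second main result concerns all contexts at once. We characterise the clusterings of a causal graph that preserve the causes among the agents for every choice of equations, and compute a smallest one in polynomial time.

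**Keywords:** actual causality, abstraction, multi-agent systems, model size

## 1. Introduction

When several agents bring about an outcome together, we often want to know which of them caused it. A causal model that is detailed enough to settle this may have few agents and a very large environment, so it is attractive to abstract the environment first. The constructive abstractions of Beckers and Halpern (2019) do so by hiding variables, grouping variables and merging values. Kerkhove et al. (2026) support their use in multi-agent settings by showing that the pre-image of every high-level actual cause contains a low-level actual cause.

This guarantee runs in one direction. A low-level cause can disappear, and a high-level cause can include an agent who is part of no low-level cause. Both happen in the familiar rock-throwing story (Example 2). Some of the environment must therefore be retained, and we ask how much.

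It is well known that actual causes depend on the choice of variables. Halpern and Hitchcock (2010) ask for a characterisation of when adding variables leaves causal verdicts unchanged, and Halpern (2016) shows that verdicts can alternate indefinitely as variables are added. Beckers (2021) studies when models with different variables should count as equivalent. Closest to our question, Eiter and Lukasiewicz (2002), extending work of Hopkins, shrink a model while preserving causes under the original Halpern-Pearl (HP) definition. They remove variables that lie off the paths from the candidate cause to the effect. These works do not determine how few variables suffice, and to our knowledge no tight bounds were known.

We prove two main results for the modified HP definition. Both concern finite recursive low-level models, causes that consist of agent variables, and abstractions that leave the agents and the outcome intact.

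The first result fixes the context. Call an agent a *culprit* if it belongs to such a cause, and *innocent* otherwise. We determine the worst-case number of high-level environment variables needed for each of the three requirements in Table 1. If the high-level model may have uniquely solvable feedback, this number depends only on the number of agents. If it must be recursive, there is no such bound, even for preserving the causes among two agents. Clearing the innocent is also much more expensive than finding the culprits. With seven agents and feedback, 127 variables always suffice to keep every culprit, but $2^{20}-1$ can be needed to avoid a false accusation.

| Requirement | Agents | $m$ |
|---|---|---|
| Exact: the causes are the same | $n\ge2$ | $\binom{n}{\lfloor n/2\rfloor}$ |
| Complete: no culprit is missed | $n\ge2$ | $n$ |
| Sound: no innocent agent is accused | $n\ge3$ | $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ |

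*Table 1: The worst-case size is $2^m-1$ with feedback, and $d(2^m-2)+1$ for recursive abstractions of models of depth $d\ge1$.*

The second result asks for one abstraction that works in every context, chosen from the causal graph alone. We identify certain *essential* sets of paths. A clustering preserves causes for all equations if and only if each essential set is the set of paths through some cluster. Keeping one variable per essential set is optimal in the worst case, and neither grouping nor feedback improves on it. This also answers the question of Halpern and Hitchcock at the level of graphs, for the modified definition and a single outcome variable.

Section 2 gives the definitions. Sections 3 and 4 prove the two results, and Section 5 discusses their limitations.

## 2. Background

We first recall causal models and constructive abstraction, and then say what it means to preserve causes.

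### 2.1. Causal Models

**Definition 1 (Causal Model, Causal Setting)** *A causal model $\mathcal M$ has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables, each variable having a finite range. Every endogenous variable has a structural equation that gives its value as a function of the other variables. A context $\mathbf u$ assigns values to $\mathcal U$, and $(\mathcal M,\mathbf u)$ is a causal setting.*

The *network* of $\mathcal M$ is the graph on $\mathcal V$ with an edge $X\to Z$ whenever the equation of $Z$ depends on $X$. The model is *recursive* if its network is acyclic, and has *feedback* otherwise. It is *binary* if all endogenous ranges are $\{0,1\}$.

An intervention $Z\leftarrow z$ replaces the equations of the variables in a set $Z$ by constants. We require every model to have a unique solution $\mathcal M(\mathbf u,Z\leftarrow z)$ for each context and intervention, as in the unique-solution class of Halpern (2000). Recursive models have this property. It implies *composition*: additionally setting variables to the values they already take does not change the solution.

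We divide $\mathcal V$ into a set $\mathcal A$ of $n$ *agents*, an *outcome* $Y$, and a set $\mathcal E$ of *environment variables*. Agents may depend on each other and on the environment. In a recursive model, the *depth* of a variable is the number of edges on a longest directed path ending in it. The depth of the model is the largest depth of an environment variable.

A star marks actual values, that is, values in $\mathcal M(\mathbf u)$. To *freeze* a set $W$ is to apply $W\leftarrow w^*$.

**Definition 2 (Agent Cause)** *A witness for $S\subseteq\mathcal A$ in $(\mathcal M,\mathbf u)$ is a pair $(s,W)$, with $s$ a setting of $S$ and $W\subseteq\mathcal V\setminus S$, such that $Y\ne y^*$ in $\mathcal M(\mathbf u,S\leftarrow s,W\leftarrow w^*)$. An agent cause is an inclusion-minimal set of agents that has a witness. An agent is a culprit if it belongs to an agent cause, and innocent otherwise.*

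Thus $S$ is an agent cause exactly when $S=s^*$ is an actual cause of $Y=y^*$ under the modified HP definition (Halpern (2015)). The empty set never has a witness.

**Example 1 (Halpern and Pearl (2005))** Suzy and Billy throw rocks at a bottle, and Suzy's rock arrives first. The agents are $ST$ and $BT$, and the context makes both equal to 1. The environment variables $SH:=ST$ and $BH:=BT\wedge\neg SH$ record who hits, and the outcome is $Y:=SH\vee BH$. Setting $ST$ to 0 and freezing $BH$ saves the bottle, while $\{BT\}$ has no witness. Hence $\{ST\}$ is the only agent cause.

### 2.2. Causal Abstraction

From now on, the low-level model $\mathcal M_L$ is recursive.

**Definition 3 (Clustering)** *A clustering $P$ is a family of disjoint nonempty subsets of $\mathcal E$, called clusters. Environment variables in no cluster are hidden. The blocks of $P$ are its clusters and the singletons $\{X\}$ for $X\in\mathcal A\cup\{Y\}$. The clustering is acyclic if the blocks can be assigned real numbers so that every directed path from one block to a different block ends at a larger number than it starts.*

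**Definition 4 (Abstraction)** *A model $\mathcal M_H$ with one endogenous variable per block is an abstraction of $\mathcal M_L$ over $P$ if there is a surjection $\tau_{\mathcal U}$ from low-level to high-level contexts, and for each block $B$ a surjection $\tau_B$ from the settings of $B$ to the range of its high-level variable, such that:*

- *$\tau_B$ is the identity for each agent and for the outcome;*
- *for every context $\mathbf u$ and every intervention $I$ on a union of blocks,*
$$\tau(\mathcal M_L(\mathbf u,I))=\mathcal M_H(\tau_{\mathcal U}(\mathbf u),\tau(I)),$$
*where $\tau$ applies the maps $\tau_B$ block by block.*

*The size of the abstraction is $|P|$.*

This is constructive abstraction as formulated by Kerkhove et al. (2026), with all interventions on unions of blocks allowed. We keep the agents and the outcome intact so that the two levels answer the same question.

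### 2.3. Cause Preservation

**Definition 5** *Compare $(\mathcal M_L,\mathbf u)$ with $(\mathcal M_H,\tau_{\mathcal U}(\mathbf u))$. In context $\mathbf u$, the abstraction is*

- *exact if the two settings have the same agent causes;*
- *complete if every low-level culprit is a high-level culprit;*
- *sound if every high-level culprit is a low-level culprit.*

**Example 2** Hiding $SH$ and $BH$ in Example 1 gives $Y:=ST\vee BT$. The only agent cause is now $\{ST,BT\}$, so this abstraction is complete but not sound. It accuses Billy although it predicts the outcome of every joint action correctly. Hiding only $SH$ gives an exact abstraction.

## 3. Preserving Causes in One Context

In this section we prove the bounds of Table 1. We need four lemmas. The first is the standard construction by marginalising and merging variables (see Rubenstein et al. (2017); Geiger et al. (2025)). We include a proof because merging can create feedback.

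**Lemma 6** *There is an abstraction over every clustering $P$. If $P$ is acyclic, there is a recursive one.*

**Sketch of Proof** The equation of a block returns the value that the block takes when all other blocks are set. The full proof is in Appendix A. ■

The second lemma shows that the high-level causes depend only on the low-level setting and the clustering. A *$P$-witness* is a low-level witness $(s,W)$ in which $W\cap\mathcal E$ is a union of clusters.

**Lemma 7** *Fix a context and an abstraction over $P$.*

1. *The high-level agent causes are the minimal sets with a $P$-witness.*
2. *If $S\subseteq S'\subseteq\mathcal A$ and $S$ has a $P$-witness, then so does $S'$.*
3. *A low-level agent cause with a $P$-witness is a high-level agent cause. The abstraction is exact if and only if every low-level agent cause has a $P$-witness.*

**Proof** By Definition 4 for the empty intervention, $\tau$ maps actual values to actual values. Setting agents and freezing high-level variables is therefore the image of setting the same agents and freezing the corresponding blocks. Both give the same value of $Y$, which proves (1).

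For (2), take a $P$-witness $(s,W)$ for $S$, and let $s'$ be the values of $S'$ in the resulting solution. By composition, $(s',W\setminus S')$ is a $P$-witness for $S'$.

For (3), no proper subset of a low-level agent cause has any witness, so the first claim follows from (1). Suppose every low-level agent cause has a $P$-witness. By (2), every set with a witness then has a $P$-witness, so the abstraction is exact. The converse follows from (1). ■

The next lemma groups together variables that are frozen by the same witnesses.

**Lemma 8** *Let $m\ge2$ and $d\ge1$. In a setting of depth at most $d$, take at most $m$ sets of agents that have witnesses. There is a clustering $P$ with $|P|\le2^m-1$ for which they all have $P$-witnesses. There is also an acyclic such clustering with $|P|\le d(2^m-2)+1$.*

**Proof** Choose a witness $(s_j,W_j)$ for the $j$th set. An environment variable of depth 0 keeps its actual value without being frozen, so we may assume that no $W_j$ contains one. The *type* of $X\in\mathcal E$ is $\{j:X\in W_j\}$. Hide the variables of empty type and cluster the others by type. There are at most $q=2^m-1$ clusters, and each $W_j\cap\mathcal E$ is a union of them.

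For the second claim, sort the same variables into $dq$ slots $(i,t)$ by depth $i$ and type $t$. Put $t_i=\{1\}$ for odd $i$ and $t_i=\{2\}$ for even $i$. For $1\le i<d$, merge slot $(i,t_i)$ with slot $(i+1,t_i)$. No slot is merged twice. Discarding empty slots leaves at most $dq-(d-1)=d(2^m-2)+1$ clusters. Each has a single type, so the chosen witnesses are still $P$-witnesses.

Give the $i$th merged slot the number $i+\frac12$, and every other block the depth of its variables. A nontrivial directed path leads from some depth $i$ to a depth $i'\ge i+1$. Its first block has number at most $i+\frac12$, and its last block has number at least $i'-\frac12\ge i+\frac12$. The two numbers are equal only if both blocks are the $i$th merged slot. Hence the clustering is acyclic. ■

The last lemma shows that these bounds cannot be improved, whichever maps $\tau_B$ are used. An *antichain* is a family of sets none of which contains another.

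**Lemma 9** *Let $\mathcal S$ be an antichain of $m\ge2$ subsets of $\mathcal A$, and let $d\ge1$. Let $\mathcal T$ be a family of subsets of $\mathcal A$, each strictly containing a member of $\mathcal S$. There is a binary setting of depth $d$ whose agent causes are the members of $\mathcal S$, such that for every clustering $P$:*

1. *A set of agents has a $P$-witness if and only if it contains a member of $\mathcal T$, or contains a member of $\mathcal S$ that has a $P$-witness.*
2. *If every member of $\mathcal S$ has a $P$-witness, then $|P|\ge2^m-1$. If in addition some abstraction over $P$ is recursive, then $|P|\ge d(2^m-2)+1$.*

**Proof** Put $q=2^m-1$. The environment has $d$ layers of $q$ variables. Layer $i$ contains a variable $X_{i,t}$ for each nonempty $t\subseteq\mathcal S$, which we call its type. For $S\in\mathcal S$, let
$$W_S=\{X_{i,t}:1\le i\le d,\ S\in t\}.$$
The agents have no endogenous parents, and the context makes them 0. Write $T$ for the set of agents with value 1. The variable $X_{i,t}$ equals 1 if and only if $T\neq\emptyset$ or some variable in the preceding layer, if there is one, equals 1. The outcome equals 1 if and only if one of the following holds:

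- (Y1) $T\in\mathcal S$, and the environment variables with value 0 are exactly those in $W_T$;
- (Y2) $T\in\mathcal T$;
- (Y3) $T=\emptyset$, and some layer contains both a 0 and a 1.

All actual values are 0.

*Witnesses.* Set some agents and freeze a set $W$. Then $T$ is a subset of the agents that were set. If $T=\emptyset$, all variables remain 0. If $T\ne\emptyset$, an environment variable is 0 exactly when it is frozen. So we have a witness exactly when $Y\notin W$ and either $T\in\mathcal T$, or $T\in\mathcal S$ and $W\cap\mathcal E=W_T$.

It follows that the agent causes are the members of $\mathcal S$. No $S\in\mathcal S$ contains another member of $\mathcal S\cup\mathcal T$, so $S$ has a $P$-witness exactly when $W_S$ is a union of clusters. Claim (1) follows.

*Counting clusters.* Suppose every $W_S$ is a union of clusters. Every environment variable lies in some $W_S$, so none is hidden. Variables of different types are separated by some $W_S$, so each cluster has a single type. Hence $|P|\ge q$, and each cluster has at most one variable per layer.

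Now take any abstraction over $P$. We show that $\tau_C$ is injective for each cluster $C$. Let $c\ne c'$ be settings of $C$. Set all agents to 0, set $C$ to $c$, and set the other environment variables so that each layer is constant. Then $Y=0$. Replacing $c$ by $c'$ gives $Y=1$ by (Y3). These two interventions must have different images, so $\tau_C(c)\ne\tau_C(c')$.

Next, let $C\neq D$ be clusters, with $X\in C$ in layer $i$ and $X'\in D$ in layer $i+1$. If all blocks other than $D$ are set to 0, all variables of $D$ are 0. If $X$ alone is changed to 1, then $X'=1$. The images of these interventions fix every high-level variable except $D$ and differ only at $C$. By injectivity, they give $D$ different values. Thus the high-level network has an edge $C\to D$.

Suppose this network is acyclic. A cluster cannot meet layers $i$ and $j\ge i+2$, since variables of another type in the intermediate layers would give a cycle through it. Two clusters cannot both meet layers $i$ and $i+1$, since they would form a cycle. So every cluster is a singleton or a pair in consecutive layers, and there are at most $d-1$ pairs. Therefore $|P|\ge dq-(d-1)$. ■

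We can now prove the first main result.

**Theorem 10** *Choose one of the requirements exact, complete or sound. Let $n$ and $m$ be as in its row of Table 1, and let $d\ge1$. Every recursive causal setting with $n$ agents and depth at most $d$ has*

1. *an abstraction of size at most $2^m-1$, possibly with feedback, that meets the requirement;*
2. *a recursive abstraction of size at most $d(2^m-2)+1$ that meets the requirement.*

*For all such $n$ and $d$, there is a binary setting for which neither bound can be lowered.*

**Proof** We start with the upper bounds. The agent causes form an antichain. By the theorem of Sperner (1928), an antichain of subsets of a $k$-element set has at most $\binom{k}{\lfloor k/2\rfloor}$ members.

For exactness, apply Lemma 8 to all agent causes. For completeness, choose one agent cause containing each culprit and apply Lemma 8 to these at most $n$ sets. In both cases, Lemmas 6 and 7 give the required abstractions.

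For soundness, first suppose that every agent is a culprit. Then any abstraction is sound, and we use the empty clustering, which is acyclic. Otherwise the agent causes form an antichain on at most $n-1$ agents, and the exact abstractions just constructed meet the bounds.

For the lower bounds we use Lemma 9. In each case it suffices to show that the requirement forces every member of $\mathcal S$ to have a $P$-witness.

For exactness, let $\mathcal S$ consist of all sets of $\lfloor n/2\rfloor$ agents, let $\mathcal T=\emptyset$, and apply Lemma 7(3).

For completeness, let $\mathcal S$ consist of the $n$ singletons and let $\mathcal T=\emptyset$. Every agent is a low-level culprit. By Lemma 9(1), the high-level agent causes are the singletons with a $P$-witness, so every singleton needs one.

For soundness, fix an agent $b$. Let $\mathcal S$ consist of all sets of $\lfloor(n-1)/2\rfloor$ agents other than $b$, and let $\mathcal T=\{S\cup\{b\}:S\in\mathcal S\}$. Then $b$ is innocent at the low level. Suppose $S\in\mathcal S$ has no $P$-witness. The only members of $\mathcal S\cup\mathcal T$ contained in $S\cup\{b\}$ are $S$ and $S\cup\{b\}$. By Lemma 9(1), $S\cup\{b\}$ is a high-level agent cause, so the abstraction is not sound. ■

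For two agents, as in Example 1, three high-level environment variables therefore suffice for exactness, however detailed the low-level model is. If feedback is forbidden, $2d+1$ can be necessary, although the low-level model is itself recursive.

The large equations in Lemma 9 are not the reason for the doubly exponential growth.

**Proposition 11** *For each row of Table 1, the lower bound $2^m-1$ also holds for some binary recursive setting, of unrestricted depth, in which every variable has at most two endogenous parents.*

**Sketch of Proof** We compute the outcome by gates for which freezing can never help. The full proof is in Appendix B. ■

The upper bounds do depend on the definition of causality. Appendix C recalls the original and updated HP definitions, to which Definition 5 applies equally.

**Proposition 12** *Under both the original and the updated HP definition, for every $N\ge3$ there is a setting of depth 1, with two binary agents and $N$ non-binary environment variables, in which every sound abstraction has size $N$.*

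**Sketch of Proof** Under these definitions, a purported cause is refuted by resetting variables to their actual values. We arrange that hiding any variable, or grouping any two, removes a necessary refutation. The full proof is in Appendix C. ■

## 4. Preserving Causes in All Contexts

The clusterings of Section 3 depend on the equations and the context. In this section we find the clusterings that work regardless of both. Fix a directed acyclic graph $G$ on $\mathcal A\cup\mathcal E\cup\{Y\}$. A *model on $G$* is a model whose network is a subgraph of $G$. Parents and paths refer to $G$.

**Definition 13 (Routes, Essential Sets)** *A route is a directed path from an agent to $Y$; it may pass through other agents. For a variable or set of variables $Z$, let $\mathrm{Rt}(Z)$ be the set of routes that meet $Z$. For an agent $a$, let $\mathrm{Out}(a)$ be the set of routes that start at $a$, and let $\mathrm{In}(a)=\mathrm{Rt}(a)\setminus\mathrm{Out}(a)$. The basic sets are $\mathrm{Rt}(Y)$ and the sets $\mathrm{Out}(a)$ and $\mathrm{In}(a)$ for $a\in\mathcal A$.*

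*For $X\in\mathcal E$, the set $\mathrm{Rt}(X)$ is essential if it is not a union of basic sets and sets $\mathrm{Rt}(X')\subsetneq\mathrm{Rt}(X)$ with $X'\in\mathcal E$. We write $e(G)$ for the number of distinct essential sets.*

The empty set is the empty union, so it is not essential. Comparing vertices by the paths through them is an established technique in program testing (Agrawal (1994)). The basic sets are particular to our problem: they describe the routes that can be cut without using any environment variable.

We first need a lemma saying that freezing affects the outcome only through the routes it cuts. The idea comes from the theory of path-specific effects (Avin et al. (2005)). For $S\subseteq\mathcal A$, an *$S$-route* is a route that starts in $S$ and has no other vertex in $S$.

**Lemma 14** *Fix a model on $G$, a context, and a setting $s$ of $S\subseteq\mathcal A$. For any $W\subseteq\mathcal V$, let $v^W$ be the solution obtained by freezing $W$ and setting $S\setminus W$ according to $s$. If $W$ and $W'$ are avoided by the same $S$-routes, then $Y$ has the same value in $v^W$ and $v^{W'}$.*

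**Proof** A variable with a non-actual value in $v^W$ lies outside $W$, and either belongs to $S$ or has a parent with a non-actual value. Following such parents backwards, we find a path to it that avoids $W$, starts in $S$, and has no other vertex in $S$. The same holds for $W'$.

Let $K$ be the set of variables on $S$-routes that avoid $W$, or equivalently $W'$. If $Y\notin K$, then $Y=y^*$ in both solutions. It remains to show that the solutions agree on $K$, which we do by induction along $G$.

A variable $X\in K$ is frozen in neither solution. If $X\in S$, it has the same value in both. Otherwise it obeys its equation in both, and its parents in $K$ agree by induction. Suppose a parent $X'\notin K$ had a non-actual value in $v^W$. Take the path to $X'$ found above, the edge $X'\to X$, and the remainder of an $S$-route through $X$ that avoids $W$. Together they form an $S$-route that avoids $W$, contradicting $X'\notin K$. The same applies to $v^{W'}$. So all parents of $X$ agree, and hence so does $X$. ■

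The second main result is the following characterisation.

**Theorem 15** *For a clustering $P$, acyclic or not, the following are equivalent.*

1. *Every essential set equals $\mathrm{Rt}(C)$ for some cluster $C\in P$.*
2. *For every model on $G$, every abstraction over $P$ is exact in every context.*
3. *For every model on $G$, every abstraction over $P$ is complete in every context.*

*If (1) fails, then (2) already fails for a binary model.*

**Proof** *(1) implies (2).* Call a set of routes *available* if it is a union of basic sets and sets $\mathrm{Rt}(C)$ with $C\in P$. Essential sets are available by (1). By induction on $|\mathrm{Rt}(X)|$, every $\mathrm{Rt}(X)$ with $X\in\mathcal E$ is then available. The same is immediate when $X$ is an agent or $Y$.

Let $(s,W)$ be a witness for $S$. Then $\mathrm{Rt}(W)$ is available, so we can write it as such a union. Let $W'$ consist of

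- the variables of every cluster $C$ for which $\mathrm{Rt}(C)$ is a term of the union;
- every $a\in S$ for which $\mathrm{Out}(a)$ is a term;
- every agent $a\notin S$ for which $\mathrm{In}(a)$ is a term;
- $Y$, if $\mathrm{Rt}(Y)$ is a term.

For $a\in S$, no $S$-route lies in $\mathrm{In}(a)$. For $a\notin S$, no $S$-route lies in $\mathrm{Out}(a)$. Hence an $S$-route meets $W'$ if and only if it meets $W$.

Obtain $s'$ from $s$ by giving the agents in $S\cap W'$ their actual values. By Lemma 14, $(s',W'\setminus S)$ is a $P$-witness for $S$. Lemma 7 now gives exactness.

*(2) implies (3).* This is immediate.

*If (1) fails, then (2) fails for a binary model.* Let $\mathrm{Rt}(X)$ be essential and different from every $\mathrm{Rt}(C)$. By essentiality, some route $r$ through $X$ lies in no basic set contained in $\mathrm{Rt}(X)$, and in no $\mathrm{Rt}(X')\subsetneq\mathrm{Rt}(X)$ with $X'\in\mathcal E$. Let $L$ be the set of variables on routes that avoid $X$. We need three facts.

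- (a) The first vertex $a$ of $r$ and the outcome $Y$ are in $L$. Indeed, $r\in\mathrm{Out}(a)$, so some route in $\mathrm{Out}(a)$ avoids $X$.
- (b) Every other agent $b$ on $r$ is in $L$ and has a parent in $L$. Indeed, $r\in\mathrm{In}(b)$, so some route in $\mathrm{In}(b)$ avoids $X$.
- (c) Every cluster $C$ that meets $r$ also meets $L$. Otherwise, for a variable $X'\in C$ on $r$, we would have $r\in\mathrm{Rt}(X')\subseteq\mathrm{Rt}(C)\subseteq\mathrm{Rt}(X)$. The choice of $r$ forces equality throughout, contradicting the choice of $X$.

By (a), and since $X\notin L$, the route $r$ has a segment
$$Z\to X_1\to\dots\to X_k\to Z'$$
in which $Z,Z'\in L$, no $X_i$ is in $L$, and some $X_i$ is $X$. By (a) and (b), all $X_i$ are environment variables.

Let $S$ be the set of variables in $L$ that have no parent in $L$. These are first vertices of routes, and hence agents. By (b), $Z'\notin S$. Define a binary model on $G$ as follows:

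- $X_1:=Z$, and $X_{i+1}:=X_i$ for $i<k$;
- every variable in $L\setminus S$ is the conjunction of its parents in $L$, with the additional conjunct $\neg X_k$ in the case of $Z'$;
- every other variable is constantly 0.

All actual values are 0. If we set all of $S$ to 1 and freeze $X$, then $X_k=0$, and by induction every variable in $L$ becomes 1. In particular $Y=1$, so $S$ has a witness.

Conversely, consider the solution given by any witness $(s,W)$ for $S$. A variable in $L\setminus S$ with value 1 is not frozen, so all its parents in $L$ have value 1. Every variable in $L$ has a path to $Y$ inside $L$, on which only the first vertex can belong to $S$. Since $Y=1$, all of $L$ has value 1, and so $W\cap L=\emptyset$.

In particular $Z=Z'=1$, and therefore $X_k=0$. This is possible only if some $X_i$ is frozen. In a $P$-witness, a cluster containing $X_i$ would then be frozen, and by (c) this cluster meets $L$. Hence $S$ has no $P$-witness. By Lemma 7(2), no subset of $S$ has one, although $S$ contains a low-level agent cause. So the abstraction given by Lemma 6 is not exact.

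*If (1) fails, then (3) fails.* Modify this model by adding a third value, 2, to every variable outside $S$. Such a variable takes value 2 if one of its parents does, and otherwise follows its old equation. Setting $S$ and freezing variables never produces a 2. Thus $S$ still contains a low-level culprit, and no subset of $S$ has a $P$-witness.

Suppose a high-level agent cause $S'$ meets $S$. It must also contain an agent $b\notin S$. If some route from $b$ avoids $S$, then setting $b$ to 2 and freezing nothing is a $P$-witness for $\{b\}$. Otherwise $b$ cannot affect $Y$, because the equations of $S$ are constant, and so $S'\setminus\{b\}$ has a $P$-witness. Both cases contradict the minimality of $S'$. Hence no member of $S$ is a high-level culprit. ■

The theorem determines the worst-case size for each graph separately.

**Corollary 16** *Choose one variable $X$ for each essential set $\mathrm{Rt}(X)$, keep the chosen variables as singleton clusters, and hide the rest of the environment.*

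1. *For every model on $G$, this gives a recursive abstraction of size $e(G)$ that is exact in every context.*
2. *Some binary model on $G$ has no smaller abstraction, even with feedback, that is exact in every context.*
3. *The choice can be computed in time $O(|\mathcal V|(|\mathcal V|+\ell))$, where $\ell$ is the number of edges of $G$.*

**Sketch of Proof** For (2), the context selects one of the counterexamples above. For (3), essentiality reduces to reachability. The full proof is in Appendix D. ■

In Example 1 there are three routes:
$$ST\to SH\to Y,\qquad ST\to SH\to BH\to Y,\qquad BT\to BH\to Y.$$
The set $\mathrm{Rt}(SH)=\mathrm{Out}(ST)$ is basic. The set $\mathrm{Rt}(BH)$ is essential because of the second route. So $SH$ can be hidden whatever the equations are, while $BH$ cannot.

The reduction can go far beyond removing variables that lie on no route. If every variable has at most one child, each route forms a set $\mathrm{Out}(a)$ by itself, so $e(G)=0$ however many variables lie on routes. On the other hand, one agent joined to $Y$ by $k\ge2$ parallel paths of length two gives $e(G)=k$. The restriction to one context in Theorem 10 is therefore necessary.

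Finally, the empty clustering addresses the question of Halpern and Hitchcock (2010). Regard $\mathcal A\cup\{Y\}$ as the variables of an old model, and $\mathcal E$ as variables added without changing its predictions under interventions. The addition leaves the modified HP causes within $\mathcal A$ unchanged, for all equations on the new graph $G$, if and only if $e(G)=0$.

## 5. Conclusion and Discussion

We determined how many environment variables a constructive abstraction needs in order to preserve modified HP causes among agents. In one context, the worst case is fixed by the number of agents, together with the depth if feedback is forbidden. Across all contexts, the worst case on a graph is its number of essential sets.

One limitation is that we count variables and not values. The proof of Lemma 9 shows that an exact abstraction may be unable to merge any values. The clusterings in Theorem 10 are also built from witnesses, so that theorem does not help to find causes in the first place. The clustering in Corollary 16 needs only the graph.

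Another limitation is that we do not group agents, and that we require consistency for all interventions on whole blocks. Allowing fewer interventions might permit smaller recursive abstractions. We also have not characterised the clusterings that are merely sound for every model on a graph.

A direction for future work concerns the causal concurrent game structures of Kerkhove et al. (2025, 2026). All our abstractions preserve the outcome of every intervention on the agents. However, the order of play in these games is derived from the depths of the agent variables, which abstraction can change. It remains open how many further variables are needed to preserve both the causes and the order of play.

## Appendix A. Proof of Lemma 6

**Proof** Keep the contexts, let each high-level variable range over the settings of its block, and take all maps to be identities. Given $\mathbf u$ and values for all blocks other than $B$, the high-level equation of $B$ returns the value of $B$ in $\mathcal M_L$ when those blocks are set to those values.

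Fix $\mathbf u$ and an intervention $I$ on a union of blocks, and let $v=\mathcal M_L(\mathbf u,I)$. Let $B$ be a block that $I$ does not set. By composition, setting all other blocks to their values in $v$ again gives $v$. So $\tau(v)$ solves the high-level equations under $\tau(I)$.

Conversely, let $z$ be any high-level solution under $\tau(I)$, and let $v'$ be the low-level solution when all blocks are set according to $z$. The hidden variables obey their equations in $v'$. If $I$ does not set $B$, then setting only the other blocks according to $z$ gives $B$ its value in $z$. By composition, that solution is $v'$, so the variables of $B$ also obey their equations in $v'$. Thus $v'$ solves the low-level equations under $I$. Hence $v'=v$ and $z=\tau(v)$, which proves both unique solvability and Definition 4.

The equation of $B$ can depend on another block only if there is a directed path from that block to $B$. If $P$ is acyclic, the high-level model is therefore recursive. ■

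## Appendix B. Proof of Proposition 11

**Proof** Take $\mathcal S$ and $\mathcal T$ as in the proof of Theorem 10. We rebuild the model of Lemma 9 with one layer and without (Y3).

Compute the disjunction $D$ of all agents by two-input OR gates, and put $X_t:=D$ for each nonempty $t\subseteq\mathcal S$. For each member of $\mathcal S\cup\mathcal T$, the corresponding instance of (Y1) or (Y2) is a conjunction of literals in the agents and the $X_t$. Compute it by a chain that starts at $D$, in which each gate is the conjunction of its predecessor and one literal. Compute $Y$ as the disjunction of the ends of these chains, again by two-input OR gates. All gates other than $Y$ are environment variables, and all actual values are 0.

Set some agents and freeze some variables. A gate has value 1 only if it is not frozen and its equation gives 1. Thus $Y=1$ implies that $D=1$ and that all literals of some chain hold. When $D=1$, the variable $X_t$ is 0 exactly when it is frozen. So a witness requires either $T\in\mathcal T$, or $T\in\mathcal S$ with precisely those $X_t$ frozen for which $T\in t$. Conversely, each of these conditions gives a witness if nothing else is frozen.

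Hence the agent causes are the members of $\mathcal S$, and Lemma 9(1) holds. If all members of $\mathcal S$ have $P$-witnesses, each $X_t$ is frozen by one of them, and any two distinct $X_t$ are separated by one of them. These $2^m-1$ variables therefore lie in distinct clusters. The three lower-bound arguments of Theorem 10 now apply unchanged. ■

## Appendix C. Proof of Proposition 12

We use the definitions as stated in Halpern (2015). Under the *original* definition, an agent cause is a minimal $S\subseteq\mathcal A$ for which there are $W\subseteq\mathcal V\setminus S$ and arbitrary settings $s,w$ such that:

- (a) $Y\neq y^*$ under $S\leftarrow s,\ W\leftarrow w$;
- (b) $Y=y^*$ under $S\leftarrow s^*,\ W\leftarrow w,\ Z\leftarrow z^*$, for every $Z\subseteq\mathcal V\setminus(S\cup W)$.

The *updated* definition also requires (b) when $w$ is imposed on only a subset of $W$. We say that the variables in $Z$ are *reset*.

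**Proof** The agents $A$ and $B$ have no endogenous parents, and their actual values are $A=1$ and $B=0$. The environment consists of $Q$ and $X_1,\dots,X_{N-1}$. Each $X_i$ has range $\{0,1,2\}$. The range of $Q$ consists of $0,1,2$ and all ordered pairs $(i,j)$ of distinct indices.

All environment variables have the same equation: they take value 0 if $B=0$, value 1 if $B=A=1$, and value 2 if $B=1$ and $A=0$. The binary outcome equals 1 if and only if $B=1$ and one of the following holds:

- (i) $Q\in\{0,2\}$, and $X_i\ne0$ for all $i$;
- (ii) $Q$ is a pair $(i,j)$, with $X_i\neq1$ and $X_j\ne0$.

The environment variables and $Y$ have actual value 0.

*Agent $A$ is innocent at the low level.* The set $\{B\}$ is a cause under both definitions, using $B\leftarrow1$ and $W=\{A\}$ with $A\leftarrow0$. It therefore suffices to show that $\{A\}$ fails the original conditions, which are the weaker ones.

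Suppose (a) holds for $\{A\}$. If $A$ is set to 1 or $Y\in W$, then (b) fails with $Z=\emptyset$. Otherwise $A$ is set to 0, $B$ belongs to $W$ and is set to 1, and all environment variables outside $W$ equal 2. Restoring $A=1$ changes these variables to 1. If (i) held, reset $Q$ unless it is in $W$. If (ii) held, then $Q\in W$, and we reset $X_i$ unless it is in $W$. In either case the same clause still holds, so $Y=1$ and (b) fails.

*Every smaller abstraction accuses $A$.* By Definition 4, we can evaluate high-level interventions at the low level, where only whole blocks can now be reset. We verify the updated conditions for $\{A\}$, which imply the original ones. Whenever $B$ is left unset or $Y$ is reset, we have $Y=0$, so these instances of (b) need no further check.

First suppose that $Q$ is hidden or shares a cluster with some $X_i$. Take $W=\{B\}$ with $B\leftarrow1$. Setting $A\leftarrow0$ gives $Y=1$ by (i). Under $A\leftarrow1$, either $Q$ is not reset and equals 1, or it is reset together with some $X_i$, so that $Q=X_i=0$. In both cases $Y=0$. Thus $\{A\}$ is a high-level cause.

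Now suppose that $\{Q\}$ is a cluster and the size is less than $N$. Then there are distinct $i,j$ such that $X_i$ is hidden or shares a cluster with $X_j$. Take $W=\{B,Q\}$ with $B\leftarrow1$ and $Q\leftarrow(i,j)$. Setting $A\leftarrow0$ gives $Y=1$ by (ii). Now let $A\leftarrow1$ and $B\leftarrow1$. If $Q$ is left unset, then $Q=1$ and $Y=0$. If $Q$ is set, then either $X_i$ is not reset and equals 1, or $X_j$ is reset with it and equals 0. Again $Y=0$, so $\{A\}$ is a high-level cause.

Hence every sound abstraction has size $N$. ■

## Appendix D. Proof of Corollary 16

**Proof** For (1), all blocks are singletons, so a topological order of $G$ shows that the clustering is acyclic. Apply Lemma 6 and Theorem 15.

For (2), we may assume $e(G)>0$. Each of the finitely many clusterings $P$ with $|P|<e(G)$ violates Theorem 15(1). For each of them, take a binary setting on $G$ in which some agent cause has no $P$-witness. Combine these settings into one model, with an exogenous variable that selects which equations apply. This is a binary model on $G$. By Lemma 7, every abstraction over such a $P$ is inexact in the context that selects the counterexample for $P$.

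For (3), let $L_X$ be the set of variables on routes that avoid $X\in\mathcal E$. It is found by one forward search from the agents and one backward search from $Y$ in $G-X$. For $X'\in\mathcal E\cup\{Y\}$ and $a\in\mathcal A$, we have:

- $\mathrm{Rt}(X')\subseteq\mathrm{Rt}(X)$ if and only if $X'\notin L_X$;
- $\mathrm{Out}(a)\subseteq\mathrm{Rt}(X)$ if and only if $a\notin L_X$;
- $\mathrm{In}(a)\subseteq\mathrm{Rt}(X)$ if and only if $a\notin L_X$ or $a$ has no parent in $L_X$.

These follow by cutting routes at a vertex and joining the pieces, which always gives paths because $G$ is acyclic. Once all $L_X$ are known, we thus know all inclusions and equalities between the sets $\mathrm{Rt}(X)$.

The set $\mathrm{Rt}(X)$ is essential exactly when some route through $X$ meets three conditions. Its first agent is in $L_X$, which also gives $Y\in L_X$. Each of its other agents is in $L_X$ and has a parent in $L_X$. It contains no environment variable $X'$ with $\mathrm{Rt}(X')\subsetneq\mathrm{Rt}(X)$. These conditions only restrict the permitted first and later vertices, so two further searches decide whether such a route exists.

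We use a constant number of graph searches per environment variable, and $O(|\mathcal V|^2)$ comparisons to choose one variable per essential set. This gives the stated running time. ■
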